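# Bracketing Omnithermal Samples, and Exact Sampling in a Perturbed Field, for Attractive Finite-Range Lattice Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The omnithermal form of coupling from the past samples a spin system at all values of a parameter at once, by finding for each site the threshold at which its spin turns up. One slowly mixing value is enough to keep the run from finishing in reasonable time. We ask how much the unfinished run has nevertheless determined. We consider attractive two-spin systems on $n$ sites of $\mathbb Z^d$, $d\ge2$, with bounded interactions of finite range and arbitrary local fields. The parameter is a uniform field, and sites are updated by color classes. We show that after $\exp(O(\varepsilon^{-(d-1)}))\log n$ sweeps the run has, with high probability, certified every threshold to within $\varepsilon$. The exponent $d-1$ is optimal. We also show that every such system can be made to coalesce in $O_\varepsilon(\log n)$ sweeps by raising each local field by at most $\varepsilon$. A suitable perturbation can be found in expected linear time, so the perturbed system can be sampled exactly in expected time $O_\varepsilon(n\log n)$. Neither result assumes high temperature, translation invariance, or decay of correlations.

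## 1. Introduction

Someone who simulates a spin system seldom knows its parameters to infinite precision. A physicist who plots magnetization against field will accept a small error along the horizontal axis. In image restoration the local fields are pixel intensities, which are noisy to begin with. Yet Markov chain algorithms are usually judged with the parameters held exactly fixed, and by that standard the heat bath can be extremely slow.

Propp and Wilson [19] introduced an algorithm for which error along the parameter axis has a concrete meaning. Their *omnithermal* heat bath runs an attractive spin system at all values of a parameter with the same random numbers. Under coupling from the past, the histories started from the top and bottom states give each site an interval that is guaranteed to contain its threshold in the exact sample. We call this interval the site's *bracket*. The run is finished when every bracket has shrunk to a point, and this takes at least as long as sampling at the slowest value of the parameter. But how long does it take for the brackets to become *short*? This question does not seem to have been asked.

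In section 2 we describe the systems for which we can answer it. They are attractive two-spin systems on $n$ sites of $\mathbb Z^d$, $d\ge2$, with bounded interactions of finite range, and the parameter is a uniform field. They include ferromagnetic Ising models at any positive temperature in fields of mixed polarity, the case that the random-cluster method of [19] cannot handle. Our main idea is to compare the upper history at one field with the lower history at a slightly larger field, and to count only the sites at which the former is still ahead. Ordinary disagreements can multiply enormously, but we will see that these cannot.

In section 3 we show that, for sweeps by color classes, all brackets have length at most $\varepsilon$ after $\exp(O(\varepsilon^{-(d-1)}))\log n$ sweeps, with high probability (Theorem 1). This is so at critical points and at first-order transitions. It is so even for systems that mix slowly at *every* field in a long interval.

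In section 4 we turn the same idea into an exact sampler. Each of our systems can be perturbed, by at most $\varepsilon$ in each local field, so that correlations decay exponentially and coupling from the past needs only $O_\varepsilon(\log n)$ sweeps (Theorem 2). The sample is exact for the perturbed system, which need not be close to the original one in total variation. On the infinite lattice it follows that the fields giving exponential decay of boundary influence form an open dense set in the supremum norm.

Earlier results of this kind need further hypotheses. Martinelli and Olivieri [15] derive fast convergence from an assumed decay of boundary influence. The exact sampler of Feng, Guo and Wang [10] needs fields of one polarity. For random fields, the algorithms of Helmuth, Lee, Perkins, Ravichandran and Wu [11] need large variance, and the results of El Alaoui, Eldan, Gheissari and Piana [9] assume spatial mixing. Arbitrarily weak independent Gaussian fields do give exponential decay in the planar Ising model [7] [1], but in three dimensions they leave the phase transition in place [5]. Our perturbation is arbitrarily weak and works in every dimension $d\ge2$.

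In section 5 we show that the exponent $d-1$ is optimal, that the perturbation cannot in general be constant, and that both theorems fail on expander graphs.

## 2. General Theory

### 2.1. Brackets

Let $V\subset\mathbb Z^d$ be a set of $n$ sites, where $d\ge2$. Distances are measured in the maximum norm, and $\Lambda_m(x)$ is the set of sites of $V$ within distance $m$ of the point $x$. We identify a configuration with its set $\sigma\subseteq V$ of up-spins. For a strictly positive distribution $\pi$ on configurations, put
$$\lambda_v(\sigma)=\ln\frac{\pi(\sigma\cup\{v\})}{\pi(\sigma\setminus\{v\})}.$$
We say that $\pi$ is *attractive* if each $\lambda_v$ is increasing. (Monotonicity is always meant in the weak sense.) Fix an integer $r\ge1$ and a number $J\ge1$. A site $v$ is *regular* if $\lambda_v$ depends only on the spins in $\Lambda_r(v)$ and $\lambda_v(V)-\lambda_v(\emptyset)\le J$. A *lattice system* is a strictly positive attractive distribution all of whose sites are regular.

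For example, a ferromagnetic Ising model with couplings $\alpha_{v,w}$ of range $r$ at inverse temperature $\beta$ is a lattice system if $4\beta\sum_w\alpha_{v,w}\le J$ for all $v$, whatever its local fields. Tori are covered too, since a torus can be folded into a box at the cost of doubling $r$.

For a field $g:V\to\mathbb R$, let $\pi^g(\sigma)$ be proportional to $\pi(\sigma)\exp\sum_{v\in\sigma}g(v)$. We write $\pi^\theta$ when $g$ is the constant $\theta$. Adding a field to a lattice system, or conditioning on some of its spins, gives another lattice system. We will use freely the following consequence of Holley's inequality [12]: for a strictly positive attractive distribution, the conditional law given some of the spins is stochastically increasing in those spins and in the field. In particular, marginals of such a distribution are attractive.

The heat bath for $\pi^g$ updates a site $v$ by drawing a *coin* $U$ with $\mathrm{Prob}[U\le x]=e^x/(1+e^x)$, and making the spin up if and only if $U\le\lambda_v(\sigma)+g(v)$. The result is increasing in both $\sigma$ and $g$. We color the sites with at most $\kappa$ colors so that no $\lambda_v$ depends on a spin of the same color as $v$; one can always take $\kappa=(r+1)^d$. A *sweep* updates the color classes in turn. Throughout, $C$ denotes a constant that depends only on $d,r,J,\kappa$ and may change from line to line.

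Let $F_t^g$ be the random map given by the sweeps from time $-t$ to time $0$. The same coins are used for all $t$ and all $g$. Put
$$X_t^g=F_t^g(V),\qquad Y_t^g=F_t^g(\emptyset).$$
For constant fields $\theta$, induction on the updates shows that these sets are increasing and right-continuous in $\theta$. So for $t\ge1$ there are numbers $a_t(v)\le b_t(v)$ with
$$X_t^\theta=\{v:a_t(v)\le\theta\},\qquad Y_t^\theta=\{v:b_t(v)\le\theta\}.$$
These are the numbers that the omnithermal algorithm computes, and $[a_t(v),b_t(v)]$ is the bracket of $v$.

The brackets are nested as $t$ increases. Coalescence occurs almost surely at every rational $\theta$, so the bracket of $v$ shrinks to a point $\tau(v)$. By [19], for each $\theta$ the set $\sigma^\theta=\{v:\tau(v)\le\theta\}$ has distribution exactly $\pi^\theta$. Once all brackets have length at most $\varepsilon$, which the experimenter can see by inspection, we have
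$$\sigma^{\theta-\varepsilon}\subseteq Y_t^\theta\subseteq\sigma^\theta\subseteq X_t^\theta\subseteq\sigma^{\theta+\varepsilon}\qquad\text{for all }\theta.$$

**Theorem 1** *Let $0<\varepsilon\le1$ and $K=\exp(C\varepsilon^{-(d-1)})$. For every lattice system, every site $v$ and every $t\ge1$,*
$$\mathrm{Prob}[b_t(v)-a_t(v)>\varepsilon]\le Ke^{-t/K}.$$
*In particular, with probability at least $1-\eta$, all brackets have length at most $\varepsilon$ after $\lceil K\ln(Kn/\eta)\rceil$ sweeps.*

**Theorem 2** *Let $0<\varepsilon\le1$ and $K'=\exp\big(C(\varepsilon^{-1}\ln^2(2/\varepsilon))^{d-1}\big)$. For every lattice system there is a field $g:V\to[0,\varepsilon]$ such that, for every site $v$ and every $t$,*
$$\mathrm{Prob}[v\in X_t^g\setminus Y_t^g]\le2e^{-t/K'}.$$
*Coupling from the past therefore returns an exact sample from $\pi^g$ in $O(K'\ln 2n)$ expected sweeps. Given the functions $\lambda_v$, a randomized algorithm finds such a $g$ with an expected $O(n)$ operations on real numbers, where the implied constant depends only on $\varepsilon,d,r,J$.*

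### 2.2. Inversions

Given configurations $X$ and $Y$, we call the sites of $X\setminus Y$ *inversions*. We will always give $Y$ the larger field, and hope that the inversions die out.

To couple several distributions on the same sites, we use the *sequential coupling*. Reveal the sites in a fixed order, attaching to each an independent uniform variable on $[0,1]$ that is common to all the distributions. Declare the spin up if this variable is at most its conditional probability of being up, given the spins already revealed.

At a fixed field, changing one boundary spin may change a large part of the configuration. The next lemma says that it causes only a bounded expected number of inversions, however large the system is.

**Lemma 3** *Let $\nu$ be strictly positive and attractive, let $D$ and $W$ be disjoint sets of sites, and let $\nu_\theta$ be $\nu$ with the field $\theta$ added on $W$. Let $\xi,\xi'\subseteq D$, and suppose that the sites of $\xi\setminus\xi'$ are regular. For $\delta>0$, let $X$ and $Y$ be sequentially coupled samples of $\nu_0$ given $\sigma\cap D=\xi$ and of $\nu_\delta$ given $\sigma\cap D=\xi'$. Then*
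$$E\,|(X\setminus Y)\cap W|\le\frac J\delta\,|\xi\setminus\xi'|.$$

**Proof:** Use the same uniform variables to construct, for every $\zeta\subseteq D$ and every $\theta$, a sample $X(\zeta,\theta)$ of $\nu_\theta$ given $\sigma\cap D=\zeta$. It is increasing in $\zeta$ and $\theta$. Now take $\zeta=\xi\cap\xi'$. For *every* $\theta\in[0,\delta]$ we have $X\subseteq X(\xi,\theta)$ and $Y\supseteq X(\zeta,\theta)$. Since also $X(\zeta,\theta)\subseteq X(\xi,\theta)$,
$$E\,|(X\setminus Y)\cap W|\le E\,|X(\xi,\theta)\cap W|-E\,|X(\zeta,\theta)\cap W|=G'(\theta),$$
where
$$G(\theta)=\ln\frac{\sum_\omega\nu(\xi\cup\omega)e^{\theta|\omega\cap W|}}{\sum_\omega\nu(\zeta\cup\omega)e^{\theta|\omega\cap W|}}$$
and $\omega$ ranges over the configurations outside $D$. For every $\omega$, the number $\ln(\nu(\xi\cup\omega)/\nu(\zeta\cup\omega))$ lies between $\sum_w\lambda_w(\emptyset)$ and $\sum_w\lambda_w(V)$, the sums being over $w\in\xi\setminus\xi'$. So $G$ takes its values in an interval of length $J|\xi\setminus\xi'|$. Integrate over $\theta\in[0,\delta]$. □

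Applying this layer by layer, we find that a weak field screens off any boundary condition.

**Lemma 4** *Let $\nu$ be strictly positive and attractive on the disjoint union $A\cup W\cup B$. Suppose that the sites of $A\cup W$ are regular and that the distance from $A$ to $B$ exceeds $mr$, where $m\ge1$ is an integer. Let $\nu_\delta$ be $\nu$ with the field $\delta>0$ added on $W$. Then for every increasing $[0,1]$-valued function $\varphi$ of the spins in $B$,*
$$E_\nu[\varphi\mid A\text{ up}]\le E_{\nu_\delta}[\varphi\mid A\text{ down}]+|W|(1+\delta/J)^{-(m-1)}.$$

**Proof:** We may assume that $A$ is not empty. Let $D_j$ be the set of sites within distance $jr$ of $A$, so that $D_0=A$ and $D_m\subseteq A\cup W$. Couple the two conditional laws sequentially, in order of distance from $A$. Let $I_j$ be the number of inversions in $D_j\setminus D_{j-1}$, and let $N_j$ be the expected number of inversions in $W\setminus D_j$.

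Suppose that $1\le j\le m$ and that $D_j$ has been revealed. For $u\in D_{j-1}$, the function $\lambda_u$ does not involve the unrevealed spins, so their conditional law does not involve the spin at $u$. The coupling therefore continues just as it would if the two samples agreed on $D_{j-1}$. Lemma 3 gives
$$N_j\le(J/\delta)\,E I_j=(J/\delta)(N_{j-1}-N_j),$$
so $N_j\le N_{j-1}/(1+\delta/J)$. Hence $\mathrm{Prob}[I_m>0]\le N_{m-1}\le|W|(1+\delta/J)^{-(m-1)}$. If $I_m=0$, then by monotonicity no later site is an inversion, and in particular no site of $B$ is. □

We will twice pass from a comparison between different fields to a comparison at equal fields. The device is a telescoping sum. If $u_0,\dots,u_3$ and $l_0,\dots,l_3$ lie in $[0,1]$, then
$$u_j\le l_{j+1}+\tfrac13\ \ (j=0,1,2)\quad\text{implies}\quad\tfrac14\sum_{j=0}^3(u_j-l_j)\le\tfrac14(u_3-l_0+1)\le\tfrac12.\tag{1}$$

These arguments have antecedents in work on the random-field Ising model. The identity between a free energy difference and the influence of the boundary, integrated over the field, is central to the work of Aizenman and Wehr [4]; see also [3, Theorem 3.2]. Closest to Lemmas 3 and 4 is the perturbative analysis of Ding and Xia [7, Lemma 2.4 and section 3]. For the planar Ising model, they compare the volume and the surface of the set of sites that feel the boundary at two nearby fields. Inequalities of the form of Lemma 4 are known for Gaussian and gradient fields under the name of sprinkled decoupling [17] [20].

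### 2.3. Blocks and censoring

We will analyze sweeps by discarding most of their updates. This is justified by the *censoring inequality* of Peres and Winkler [18, Theorem 1.1]. It says that if a fixed sequence of heat bath updates is applied to the top state of an attractive system, then deleting some of the updates makes the resulting law stochastically larger. By symmetry, deleting updates from a run that starts at the bottom state makes the law stochastically smaller.

We also need to know that a block can be equilibrated in time exponential in its surface area. Bounds of this kind are standard (see [21]). We include a proof because we need one that is uniform in the field.

**Lemma 5** *In a lattice system, let $B\subseteq V$ lie in a cube of side $\ell\ge1$, and let $0<\eta\le1/2$. There is a sequence of at most $\exp(C\ell^{d-1})\ln(1/\eta)$ sites of $B$ with the following property. For every field and every initial configuration, updating these sites in turn gives a law within total variation distance $\eta$ of the conditional law on $B$ given the spins outside $B$.*

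**Proof:** Let $T(B)$ be the least length that achieves error $1/4$. Repeating such a sequence $j$ times achieves error $2^{-j}$, so it suffices to bound $T(B)$.

Split $B$ into $B_1$ and $B_2$, and suppose that at most $s$ sites of $B_2$ are within distance $r$ of $B_1$. Changing the spins of $B_2$ changes each conditional probability on $B_1$ by a factor of at most $e^{Js}$. So if we resample $B_1$ exactly and then $B_2$ exactly, any two initial states that agree outside $B$ can be coupled to agree with probability at least $e^{-Js}$. After $M=\lceil3e^{Js}\rceil$ such rounds the error is less than $1/8$. Replace each of the $2M$ exact resamplings by $\lceil\log_2 16M\rceil$ repetitions of the sequence for $B_1$ or $B_2$. This adds at most $1/8$ to the error, and so
$$T(B)\le Ce^{2Js}\max(T(B_1),T(B_2)).$$

A cube of side $2^j$ is reduced to cubes of side $2^{j-1}$ by $d$ levels of bisection, each with $s\le r2^{j(d-1)}$. A single site has $T=1$. Summing over $j\le\lceil\log_2\ell\rceil$ and using $d\ge2$, we get $T(B)\le\exp(C\ell^{d-1})$. □

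## 3. The Omnithermal Heat Bath

### 3.1. Overtaking in distribution

We first show that the lower history at field $\theta+\delta$ soon overtakes the upper history at field $\theta$ in distribution. For this purpose we may couple the two histories in any way we like. The proof follows the familiar pattern of contraction under block updates (see [8] [18]), with Lemma 3 taking the place of a spatial mixing hypothesis.

**Lemma 6** *For $0<\delta\le1$ there is a positive integer $T\le\exp(C\delta^{-(d-1)})$ with the following property. For every lattice system on $n$ sites, every $\theta$, every increasing event $\mathcal E$ and every integer $k\ge0$,*
$$\mathrm{Prob}[X_{kT}^\theta\in\mathcal E]\le\mathrm{Prob}[Y_{kT}^{\theta+\delta}\in\mathcal E]+n2^{-k}.$$

**Proof:** Put $\ell=\lceil4dr(1+J/\delta)\rceil$ and $\eta=(2\ell)^{-d}/8$, and let $T$ be the bound of Lemma 5, rounded up. For $s\in(\mathbb Z/\ell)^d$, let the *wall* $D_s$ consist of those $v\in V$ for which some coordinate of $v-s$ is congruent modulo $\ell$ to one of $0,\dots,r-1$. The remaining sites fall into *cells*, each inside a cube of side $\ell$, at distance more than $r$ from one another. A given site lies in $D_s$ for at most a fraction $dr/\ell$ of the shifts $s$.

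A *round* with shift $s$ applies the sequence of Lemma 5 in every cell. Updates in different cells commute, so a round can be obtained by deleting updates from $T$ sweeps. Let $(X,Y)$ be any random pair of configurations. We claim that there are a deterministic shift and a coupling such that one round, applied to $X$ at field $\theta$ and to $Y$ at field $\theta+\delta$, at least halves $I=E|X\setminus Y|$.

Choose $s$ so that $E|(X\setminus Y)\cap D_s|\le(dr/\ell)I$, and condition on $(X,Y)$. Call a cell *clean* if there is no inversion in it or within distance $r$ of it. In clean cells we use the same coins for both configurations, and no inversions appear. There are at most $2^d|X\setminus Y|$ other cells; let $W$ be their union.

Every inversion outside $W$ is on the wall. So if $W$ were resampled exactly, Lemma 3 with $D=V\setminus W$ would give a coupling that leaves an expected number of at most $(J/\delta)|(X\setminus Y)\cap D_s|$ inversions in $W$. For each of the two configurations, both the exact resampling and the actual round act independently on the cells. They can therefore be coupled so as to differ on any given cell with probability at most $\eta$. Altogether, the expected number of inversions after the round is at most
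$$\Big(1+\frac J\delta\Big)\frac{dr}{\ell}\,I+2\eta\,\ell^d\,2^dI\le\frac I2,$$
as claimed.

Starting from $(V,\emptyset)$, we obtain $k$ rounds after which $X\subseteq Y$ except with probability $n2^{-k}$. By the censoring inequality, $X_{kT}^\theta$ is stochastically smaller than this $X$, and $Y_{kT}^{\theta+\delta}$ is stochastically larger than this $Y$. □

### 3.2. Overtaking with the same coins

The brackets are determined by the actual coins, about which Lemma 6 says nothing directly. At a single field one passes from mixing to coalescence by using the fact that the two histories are ordered [19, Theorem 5]. Our two histories are not ordered. We use the intermediate fields instead, and extend the run into the past.

**Lemma 7** *Let $0<\varepsilon\le1$, let $T$ be as in Lemma 6 with $\delta=\varepsilon/3$, and put $t_0=T\lceil\log_2 3n\rceil$. For every lattice system on at most $n$ sites, and all $v$, $\theta$ and $t$,*
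$$\mathrm{Prob}[v\in X_t^\theta\setminus Y_t^{\theta+\varepsilon}]\le2^{-\lfloor t/t_0\rfloor}.$$

**Proof:** Call the event in question $\mathcal A_t$. These events decrease with $t$, and $\mathcal A_t$ is determined by the coins between times $-t$ and $0$. Condition on these coins. It suffices to show that $\mathcal A_{t+t_0}$ has conditional probability at most $1/2$.

For $j=0,\dots,3$ put $\theta_j=\theta+j\delta$ and
$$\mathcal E_j=\{\sigma:v\in F_t^{\theta_j}(\sigma)\}.$$
These are increasing events, and $\mathcal E_0\subseteq\dots\subseteq\mathcal E_3$. Let $X^{(j)}$ and $Y^{(j)}$ be the states at time $-t$ of the upper and lower histories started at time $-t-t_0$ with field $\theta_j$. They are independent of the coins on which we conditioned. Put $u_j=\mathrm{Prob}[X^{(j)}\in\mathcal E_j]$ and $l_j=\mathrm{Prob}[Y^{(j)}\in\mathcal E_j]$. Lemma 6 and the inclusion $\mathcal E_j\subseteq\mathcal E_{j+1}$ give $u_j\le l_{j+1}+1/3$.

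If $\mathcal A_{t+t_0}$ occurs, then $X^{(0)}\in\mathcal E_0$ and $Y^{(3)}\notin\mathcal E_3$. By monotonicity, $X^{(j)}\in\mathcal E_j$ and $Y^{(j)}\notin\mathcal E_j$ for each $j$. Since $Y^{(j)}\subseteq X^{(j)}$, this last event has probability $u_j-l_j$. Now apply (1). □

It remains to remove the dependence on $n$ and to treat all $\theta$ at once. For the first we use a finite-size argument of the kind found in Aizenman and Holley [2].

**Proof of Theorem 1:** Let $u(t)$ be the supremum of $\mathrm{Prob}[v\in X_t^\theta\setminus Y_t^{\theta+\varepsilon/2}]$ over all $v$, all $\theta$, and all colored lattice systems with the given $d,r,J,\kappa$. It is decreasing in $t$. Put $R=\kappa r$. Information travels a distance of at most $R$ in one sweep, so freezing the spins outside $\Lambda_{Rt}(v)$ does not affect the spin at $v$ after $t$ sweeps. The frozen system has at most $(3Rt)^d$ sites, and Lemma 7 gives
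$$\log_2u(t)\le-\left\lfloor\frac{t}{T\lceil\log_2(3(3Rt)^d)\rceil}\right\rfloor$$
with $T\le\exp(C\varepsilon^{-(d-1)})$. Hence $(3Rt_1)^du(t_1)\le1/2$ for some positive integer $t_1\le CT^2$.

For a run of $s+t$ sweeps to end with an inversion at $v$, two things must happen. The first $s$ sweeps must leave an inversion in $\Lambda_{Rt}(v)$. The last $t$ sweeps, restarted from $(V,\emptyset)$, must leave an inversion at $v$. These events are independent, so
$$u(s+t)\le(3Rt)^d\,u(s)\,u(t).$$
It follows that $u(t)\le2^{-\lfloor t/t_1\rfloor}$ for all $t$.

Now suppose that $b_t(v)-a_t(v)>\varepsilon$. Then some multiple $\theta$ of $\varepsilon/2$ satisfies $a_t(v)\le\theta$ and $\theta+\varepsilon/2<b_t(v)$, so that $v\in X_t^\theta\setminus Y_t^{\theta+\varepsilon/2}$. If $U$ is the last coin used at $v$, the bracket lies in $[U-\lambda_v(V),\,U-\lambda_v(\emptyset)]$. Given $U$, this leaves at most $2J/\varepsilon+1$ candidates for $\theta$. Each candidate requires an inversion in $\Lambda_R(v)$ at time $-1$, an event independent of $U$. Thus
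$$\mathrm{Prob}[b_t(v)-a_t(v)>\varepsilon]\le(2J/\varepsilon+1)(3R)^d\,2^{-\lfloor(t-1)/t_1\rfloor},$$
which is a bound of the required form. □

The parameter need not be literally a field. Suppose that $\pi_\theta$, $\theta\in\mathbb R$, is a continuous family of lattice systems with a common coloring, in which each $\lambda_v(\sigma)$ increases with $\theta$ at rate at least $1$. Then the lower history for $\pi_{\theta+\varepsilon/2}$ lies above the lower history for $\pi_\theta$ with the field $\varepsilon/2$ added. The last coin still confines the bracket to an interval of length $J$. So Theorem 1 holds for such families too.

## 4. Exact Sampling in a Perturbed Field

### 4.1. Random shells

Imry and Ma [13] observed that a random field overcomes a boundary condition when its fluctuations outweigh the surface energy. Independent fields on the sites are too weak for this when $d\ge3$. We therefore use a field that is constant on each of several concentric shells, and random from one shell to the next. On average, each shell will halve the influence of the boundary.

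Put $\delta=\varepsilon/(3\cdot5^d)$. For a constant $M$ to be chosen, let
$$k=\lceil M\ln(2/\varepsilon)\rceil,\qquad m=\lceil M\varepsilon^{-1}\ln(2/\varepsilon)\rceil,\qquad w=(m+1)r,$$
$$L=kw,\qquad H=3L+r,\qquad\gamma=(6H)^{-2d}/8.$$
We choose $M$, depending only on $d,r,J$, so that for all $0<\varepsilon\le1$,
$$(5L)^d(1+\delta/J)^{-(m-1)}\le\frac13\qquad\text{and}\qquad\frac{2^{-k}J(5L)^d}{\gamma}\le\frac1{e\,17^d}.\tag{2}$$
This is possible because $\ln H\le C(\ln M+\ln(2/\varepsilon))$, while $k$ and $m\delta/J$ are at least $C^{-1}M\ln(2/\varepsilon)$. With $M$ fixed, we have $H\le C\varepsilon^{-1}\ln^2(2/\varepsilon)$.

Given a center $z\in\mathbb Z^d$, put
$$Q_i=\Lambda_{2L-iw}(z)\quad(0\le i\le k),\qquad W_i=\Lambda_{2L-iw-r}(z)\setminus Q_{i+1}\quad(0\le i<k).$$
A *random shell field* $g_z$ takes the value $\theta_i$ on $W_i$ and is zero elsewhere, where the $\theta_i$ are independent and uniform on $\{0,\delta,2\delta,3\delta\}$.

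For a field $g$, let $\mu_i^+$ and $\mu_i^-$ be the marginals on $Q_i$ of $\pi^g$, conditioned on all spins outside $Q_0$ being up and down respectively. Put
$$\psi_i=\ln(\mu_i^+/\mu_i^-),\qquad S_i=\psi_i(Q_i)-\psi_i(\emptyset).$$
The increment of $\psi_i$ at a site is the difference between the values of $\lambda$ at that site under $\mu_i^+$ and under $\mu_i^-$, which is nonnegative. So $\psi_i$ is increasing and $S_i$ is its oscillation. We write $S(z,g)$ for $S_k$. Since $\psi_k$ cannot be everywhere negative, we have $\mu_k^+\ge e^{-S_k}\mu_k^-$. Hence the total variation distance between these two laws on $Q_k=\Lambda_L(z)$ is at most $S(z,g)$.

**Lemma 8** *For every lattice system and every fixed field $f$,*
$$E\,S(z,f+g_z)\le2^{-k}J(5L)^d.$$

**Proof:** Each increment of $\psi_0$ is at most $J$, so $S_0\le J(5L)^d$. Fix $i<k$ and condition on all the shell values except $\theta_i$. Changing $\theta_i$ multiplies $\mu_i^+$ and $\mu_i^-$ by the same function, apart from normalization. So it changes $\psi_i$ only by an additive constant, and leaves $S_i$ alone. It suffices to show that the average of $S_{i+1}$ over $\theta_i$ is at most $S_i/2$.

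Write $Q_i$ as the disjoint union of $A=Q_{i+1}$, the shell $W=W_i$, and an outer layer $B$. The distance from $A$ to $B$ exceeds $mr$. For $0\le s\le1$, let $\nu^s$ be the distribution on configurations of $Q_i$ proportional to
$$(\mu_i^+)^s(\mu_i^-)^{1-s}=\mu_i^-e^{s\psi_i}.$$
Its functions $\lambda_v$ are convex combinations of those of $\mu_i^+$ and $\mu_i^-$, so it is attractive. If $v\in A\cup W$, then $\Lambda_r(v)\subseteq Q_i$, and both $\mu_i^+$ and $\mu_i^-$ have the same $\lambda_v$ as the full system. Hence these sites are regular for $\nu^s$, and $\psi_i$ depends only on the spins in $B$.

For $\alpha\subseteq A$ we have
$$\psi_{i+1}(\alpha)=\ln E_{\mu_i^-}[e^{\psi_i}\mid\sigma\cap A=\alpha]=\int_0^1E_{\nu^s}[\psi_i\mid\sigma\cap A=\alpha]\,ds.$$
The second equality follows by differentiating $\ln E_{\mu_i^-}[e^{s\psi_i}\mid\sigma\cap A=\alpha]$ in $s$. If $S_i=0$ then $S_{i+1}=0$. Otherwise put $\varphi=(\psi_i-\psi_i(\emptyset))/S_i$. This is an increasing $[0,1]$-valued function of the spins in $B$, it does not depend on $\theta_i$, and
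$$\frac{S_{i+1}}{S_i}=\int_0^1\big(E_{\nu^s}[\varphi\mid A\text{ up}]-E_{\nu^s}[\varphi\mid A\text{ down}]\big)\,ds.$$
For fixed $s$, let $u_j$ and $l_j$ be the two expectations in the integrand when $\theta_i=j\delta$. Raising $\theta_i$ by $\delta$ adds the field $\delta$ on $W$ to $\nu^s$. So Lemma 4 and (2) give $u_j\le l_{j+1}+1/3$. By (1), the average of the integrand over $\theta_i$ is at most $1/2$. □

### 4.2. Choosing the field

We need the influence of the boundary to be small everywhere, and not just on average. Take as centers those $z\in L\mathbb Z^d$ for which $\Lambda_L(z)$ is not empty; there are at most $3^dn$ of them. The complete algorithm is as follows.

> `for` each center $z$: $\ g_z\leftarrow$ a random shell field
>
> `while` some center $z$ has $S(z,\sum_y g_y)>\gamma$
>
> $\qquad$ `for` each center $y$ within distance $4L$ of $z$: $\ g_y\leftarrow$ a new random shell field
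>
> $g\leftarrow\sum_yg_y$
>
> `return` $g$, and a sample from $\pi^g$ obtained by coupling from the past with fresh coins

Each site lies in at most $5^d$ of the boxes $\Lambda_{2L}(z)$, so $0\le g\le\varepsilon$.

The loop is the algorithm of Moser and Tardos [16] for the Lovász local lemma. Their theorem concerns finitely many bad events, each determined by some of a finite set of independent variables. Suppose that each event shares variables with at most $N-1$ others, where $N\ge2$, and has probability at most $1/(eN)$. Then resampling the variables of an occurring bad event, for as long as there is one, resamples each event at most $1/(N-1)$ times in expectation.

Here the bad event $S(z,g)>\gamma$ is determined by the $g_y$ with $y$ within distance $4L$ of $z$, so we may take $N=17^d$. Its probability is at most $1/(eN)$, by Lemma 8 (conditioning on the other $g_y$), Markov's inequality, and (2). Computing $S(z,g)$ involves at most $(5L)^d$ free spins, and each resampling requires at most $N$ such computations. So $g$ is found in expected time $O_\varepsilon(n)$.

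For this $g$, let $\Delta(a)$ be the maximum over $v$ of
$$\pi^g[v\text{ up}\mid\text{all up outside }\Lambda_a(v)]-\pi^g[v\text{ up}\mid\text{all down outside }\Lambda_a(v)].$$
It is decreasing in $a$. Every site $v$ lies in some $\Lambda_L(z)$, and then $\Lambda_{3L}(v)\supseteq\Lambda_{2L}(z)$. Hence $\Delta(3L)\le\gamma$.

This is small enough to force exponential decay, because of the standard inequality
$$\Delta(a+r+a')\le(2a+2r+1)^d\,\Delta(a)\,\Delta(a').\tag{3}$$
To see (3), couple monotonically the two extreme conditional laws on $\Lambda_{a+r+a'}(v)$. Each site of $\Lambda_{a+r}(v)$ is a disagreement with probability at most $\Delta(a')$. The conditional probability that $v$ is up, given the spins outside $\Lambda_a(v)$, depends only on these sites, and it varies by at most $\Delta(a)$. This proves (3). Taking $a=3L$ and iterating, we obtain
$$\Delta(jH)\le\eta^j\quad(j=1,2,\dots),\qquad\text{where }\eta=(3H)^d\gamma=(12H)^{-d}/8.\tag{4}$$

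### 4.3. Time to coalescence

The passage from (4) to rapid coalescence is due to Martinelli and Olivieri [15]. We give their argument in a form that does not use translation invariance and that keeps track of the constants.

**Proof of Theorem 2:** Let $g$ be as above, and put $p(t)=\max_v\mathrm{Prob}[v\in X_t^g\setminus Y_t^g]$. We claim that for all $t$ and $a$,
$$p(2t)\le(2a+1)^d\,p(t)^2+\Delta(a).\tag{5}$$
Fix $v$, and run the upper history, the lower history, and a stationary history $Z$ for $2t$ sweeps with the same coins. Let $\mathcal G$ be the event that they all agree on $\Lambda=\Lambda_a(v)$ after $t$ sweeps. It fails with probability at most $(2a+1)^dp(t)$. A final disagreement at $v$ also requires that the last $t$ sweeps, restarted from the extreme states, leave a disagreement there. That event is independent of $\mathcal G$. This accounts for the first term of (5).

For the second term, define $Z^+$ and $Z^-$ during the last $t$ sweeps by starting from the state of $Z$ on $\Lambda$, with the spins outside $\Lambda$ frozen up and down respectively. We always have $Z^-\subseteq Z^+$, and on $\mathcal G$ both extreme histories lie between them. The initial law of $Z^+$ is stochastically smaller than the conditional law with all spins up outside $\Lambda$. That law is stationary for the frozen dynamics, so the comparison persists. The reverse comparison holds for $Z^-$. Hence $Z^+$ and $Z^-$ finally differ at $v$ with probability at most $\Delta(a)$. This proves (5).

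Now put
$$N_j=(6H)^d2^{dj},\qquad x_j=\frac{2^{-2^j}}{2^{d+1}N_j}.$$
Then $x_0=2\eta$ and $N_jx_j^2=x_{j+1}/2$. It follows by induction that $\eta^{2^j}\le x_j/2$.

Apply Lemma 5 to $\Lambda_H(v)$ with error $\eta/2$. By the censoring inequality, there is a positive integer $t_0\le\exp(CH^{d-1})$ for which $p(t_0)\le\Delta(H)+\eta\le x_0$. If $p(2^jt_0)\le x_j$, then (4) and (5) with $a=2^{j+1}H$ give
$$p(2^{j+1}t_0)\le N_jx_j^2+\eta^{2^{j+1}}\le x_{j+1}.$$
So $p(2^jt_0)\le2^{-2^j}$ for all $j$. Since $p$ is decreasing, $p(t)\le2e^{-t/(3t_0)}$ for all $t$, which is the required bound.

The run from time $-t$ therefore fails to coalesce with probability at most $2ne^{-t/K'}$. The doubling procedure of [19] costs only a constant factor more than the time to coalescence. □

### 4.4. Applications to statistical mechanics

Consider now a finite-range Hamiltonian on all of $\mathbb Z^d$ whose functions $\lambda_v$ are increasing and whose sites are all regular. The quantity $\Delta(a)$ still makes sense. A field $g$ is called *weakly mixing* if $\Delta(a)$ decays exponentially in $a$; the Gibbs measure is then unique.

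**Corollary 9** *For such a Hamiltonian:*

*(a) The weakly mixing fields form an open dense subset of $\ell^\infty(\mathbb Z^d)$.*

*(b) If the Hamiltonian is translation invariant, then for each $0<\varepsilon\le1$ there is a weakly mixing field with values in $[0,\varepsilon]$ that is periodic, with period at most $C\varepsilon^{-1}\ln^2(2/\varepsilon)$ in each direction.*

**Proof:** For density, absorb a given field into the Hamiltonian. By subsection 4.2, any finite set of bad events can be avoided. Each $g_z$ has finitely many possible values, so by compactness all of them can be avoided, and then (4) holds.

For openness, note that a weakly mixing field satisfies $(2a+2r+1)^d\Delta(a)<1$ for some $a$. Changing the field by at most $s$ at each site changes $\Delta(a)$ by at most $2s(2a+1)^d$. So the inequality persists for small $s$, and by (3) it implies exponential decay.

For (b), use the same shell values at centers that are congruent modulo $5L$. The boxes $\Lambda_{2L}(z)$ of congruent centers are disjoint, so Lemma 8 still applies to each center. There are now only $5^d$ distinct bad events, and by (2) their probabilities sum to less than $1$. □

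Openness is a familiar kind of stability (see [6]); the new assertion is density. Part (b) says that in these systems every phase coexistence and every critical point can be destroyed by an arbitrarily weak periodic field.

## 5. Running Time

### 5.1. Lower bounds

A field of size $\varepsilon$ can change a bottleneck on $n$ sites by a factor of at most $e^{O(\varepsilon n)}$. This gives a lower bound that applies to both of our theorems.

**Theorem 10** *Let $\pi$ be any strictly positive attractive distribution on $n$ sites, and let $\Gamma$ be the spectral gap of its continuous-time heat bath, with each site updated at rate $1$. For any two fields $g,g'$ with values in $[0,\varepsilon]$,*
$$\mathrm{Prob}[X_t^g\subseteq Y_t^{g'}]\le2t\,e^{2\varepsilon n}\sqrt{2n\Gamma}.$$

**Proof:** The increasing functions span all functions, so some increasing $f$ of mean zero has a nonzero component in the eigenspace of $\Gamma$. The heat bath semigroup $P_s$ preserves monotonicity, so $\lim_{s\to\infty}e^{\Gamma s}P_sf$ is an increasing eigenfunction.

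Cheeger's inequality, in the form that its usual proof gives (see [14, chapter 13]), says that for a reversible discrete-time chain some level set of any second eigenfunction has conductance at most the square root of twice the gap. Apply it to the chain that updates one random site per step, whose gap is $\Gamma/n$. We obtain a nontrivial increasing event $\mathcal E$ with
$$\Phi:=\sum\frac{\pi(\sigma)\pi(\sigma')}{\pi(\sigma)+\pi(\sigma')}\le\sqrt{2n\Gamma}\,\min(\pi(\mathcal E),\pi(\mathcal E^c)),$$
where the sum is over pairs $\sigma\in\mathcal E$, $\sigma'\notin\mathcal E$ that differ at one site.

Passing from $\pi$ to $\pi^g$ changes every probability, and also $\Phi$, by a factor of at most $e^{\varepsilon n}$. A history started from $\pi^g$ conditioned on $\mathcal E$ has law at most $\pi^g/\pi^g(\mathcal E)$ at all times. So it leaves $\mathcal E$ within $t$ sweeps with probability at most $t\,e^{2\varepsilon n}\sqrt{2n\Gamma}$. The upper history lies above it, so this also bounds $\mathrm{Prob}[X_t^g\notin\mathcal E]$. The same bound holds for $\mathrm{Prob}[Y_t^{g'}\in\mathcal E]$. If $X_t^g\subseteq Y_t^{g'}$, one of these two events occurs. □

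Thomas [22] proved that for $d\ge2$ and sufficiently low temperature, the zero-field nearest-neighbor Ising model on a cube of side $\ell$ with free boundary has $\Gamma\le\exp(-c\ell^{d-1})$ for some $c>0$ and all large $\ell$. Fix such a temperature and take $\ell=\lfloor c/(8\varepsilon)\rfloor$, with $\varepsilon$ small. The bound of Theorem 10 is then at most
$$2t\sqrt{2\ell^d}\,\exp(-c\ell^{d-1}/4).$$

With $g=0$ and $g'=\varepsilon$, we see that some bracket is likely to remain longer than $\varepsilon$ for $\exp(c'\varepsilon^{-(d-1)})$ sweeps, where $c'>0$. The number of sites is only polynomial in $1/\varepsilon$. So once $J$ is large enough to admit this model, the value of $K$ in Theorem 1 is optimal apart from the constant $C$. With $g=g'$, we see that no field with values in $[0,\varepsilon]$ brings the time to coalescence below this order. So $\ln K'$ in Theorem 2 is optimal apart from a power of $\ln(2/\varepsilon)$.

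Next take $O(\ell)$ non-interacting copies of the cube, with constant fields spaced $c/(8\ell)$ apart across $[-1,0]$, so that $n$ is of order $\ell^{d+1}$. For every $\theta\in[0,1]$, some copy has total field in $[0,c/(8\ell)]$. Coalescence at $\theta$ therefore typically takes at least $\exp(c'n^{(d-1)/(d+1)})$ sweeps. Thus Theorem 1 cannot be obtained by finding a fine grid of rapidly mixing values of $\theta$, and the field in Theorem 2 cannot in general be constant.

### 5.2. Limits of the method

Some hypothesis on the geometry is needed. For the Ising model on a bounded-degree expander at sufficiently low temperature, the configurations with half the spins up have exponentially small total probability, so $\Gamma\le e^{-cn}$. By Theorem 10, for any fixed $\varepsilon<c/4$ it takes exponentially many sweeps to shrink all the brackets to length $\varepsilon$, or to coalesce in a field with values in $[0,\varepsilon]$.

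Our proofs do not cover hard constraints, such as those of the order-ideal and dimer models in [19], where $J$ is infinite. Nor do they cover the random-cluster chain. Lemma 3 remains valid for that chain, with edges as sites, but the cells used in Lemma 6 interact through long connections. We leave open whether Theorem 1 holds for the random-cluster model on $\mathbb Z^d$ for all $d$ and all $q\ge1$, and whether the logarithms in Theorem 2 can be removed.
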